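# SPACE: Minimax-Optimal Dynamic Pricing with Strategic Buyers and Unknown Manipulation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers who personalize prices often rely on features that buyers can misreport at a cost. Zou, Li, and Zheng (2026) studied this problem with $d$ features, $s_0$-sparse linear valuations, and an unknown noise distribution of smoothness $m$. With known manipulation costs, they obtained regret $\widetilde O((s_0T)^{(2m+3)/(4m+1)})$. We develop the Sale-Probability-Anchored Calibrated Exploitation (SPACE) policy, which learns the slope of demand as a function of the sale probability. Manipulation leaves this function unchanged. SPACE runs in polynomial time and has regret $O(T^{(2m+1)/(4m+1)}+\sqrt{T\log d})$. It needs no knowledge of the costs, no truthful reports, no repeat buyers, and no sparsity or eigenvalue condition. It also accommodates costs that differ across verified segments and change at unknown times. A second, computationally inefficient version attains

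$$T^{(2m+1)/(4m+1)}+\min\{s_0\log d,\ \sqrt{T\log d},\ T\},$$

which we prove is the minimax regret up to a constant factor. The lower bound holds with truthful buyers, so manipulation at a fixed unknown cost does not change the order of the minimax regret.

## 1 Introduction

A lender or an insurer can verify some of an applicant's characteristics but must take others from the application. Once prices depend on these answers, applicants have a reason to distort them. The seller then has to learn demand from binary purchase outcomes and partly unreliable features.

Zou, Li, and Zheng (2026), henceforth ZLZ, formulate this as source-aware dynamic pricing. Their SALE-K policy collects truthful reports in exploration periods and estimates the optimal pricing function $g$. It then undoes manipulation using the known cost matrix and an estimate of $g'$. For long enough horizons, their main theorem (Theorem 4) bounds the regret by

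$$
C\rho_A^4\,\big\{T\,[1+\log T+s_0\log(d+1)]\big\}^{\frac{2m+3}{4m+1}} \tag{1}
$$

times a width factor that lies between a positive constant and one. Here $\rho_A$ measures how cheap manipulation is. Their SALE-U policy allows unknown costs, provided that buyers return at a rate $\tau>0$.

Estimating $g'$ requires a second derivative of the noise distribution, which is statistically expensive. We show that it can be avoided. Two buyers with the same probability of purchase have the same slope of demand, whatever they report. The seller therefore needs only a forecast of the sale probability and one univariate slope function shared by all buyers. Throughout, we write

$$\alpha=\frac{2m+1}{4m+1}.$$

### 1.1 Main Contributions

First, our polynomial-time policy SPACE-P lowers the horizon exponent in (1) to $\alpha$, with no logarithmic, dimensional, or cost factor multiplying $T^\alpha$ (Theorem 3). At $m=3$, the exponent falls from $9/13$ to $7/13$.

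Second, this guarantee holds under weaker conditions. The costs are unknown, buyers need not return, and the feature sequence is arbitrary. The costs may also vary across verified segments and over time, a direction that ZLZ leave open.

Third, we determine the minimax regret jointly in the horizon, dimension, and sparsity (Theorems 4 and 5). Under the noise conditions of ZLZ, our bounds also improve on those of the ORBIT policy of Fan et al. (2026), which concern truthful buyers.

| Policy | Buyers | Requirements | Regret for a common cost matrix and bounded $\rho_A$ |
|---|---|---|---|
| SALE-K | strategic | known cost, eigenvalue condition | $\widetilde O((s_0T)^{\frac{2m+3}{4m+1}})$ |
| SALE-U | strategic | repeat buyers, eigenvalue condition | $\widetilde O(\tau^{-1}(s_0T)^{\frac{2m+3}{4m+1}})$ |
| ORBIT | truthful | none | $\widetilde O(T^\alpha+\sqrt{dT})$ |
| ORBIT | truthful | compatibility condition | $\widetilde O(T^\alpha+s_0\sqrt T)$ |
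| SPACE-P | strategic | none | $O(T^\alpha+\sqrt{T\log d})$ |
| SPACE-M | strategic | unrestricted computation | $O(T^\alpha+\min\{s_0\log d,\sqrt{T\log d}\})$ |

### 1.2 Related Work

**Pricing with Strategic Buyers.** The reporting model is due to Liu et al. (2025), who obtain $\sqrt T$ regret when the noise distribution is known. ZLZ add verified features, high dimension, and unknown noise. Both papers learn from truthful exploration periods and treat unknown costs by matching repeat buyers.

**Pricing with an Unknown Noise Distribution.** Fan, Guo, and Yu (2024) estimate the noise distribution by kernel smoothing. Fan et al. (2026) find the exponent $(2\beta-1)/(4\beta-3)$ for $\beta$-Hölder noise and prove it optimal in fixed dimension. This equals $\alpha$ at $\beta=m+1$, so the exponent for truthful buyers is theirs. They assume quadratic growth of the revenue loss, which is weaker than the virtual-valuation condition that we take from ZLZ. Chai et al. (2026) reach $\sqrt T$ for smooth noise when the valuation index has a suitable density, which the present model does not guarantee. Gong et al. (2026) treat multimodal revenue. None of these papers considers misreporting.

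**Related Topics in Online Learning.** Parametrizing demand by the sale probability is classical (Bulow and Roberts 1989). Our forecasts use defensive forecasting (Vovk, Takemura, and Shafer 2005), with the product weights of Cesa-Bianchi, Mansour, and Stoltz (2007) and time selection as in Blum and Mansour (2007). Slopes are learned from one-point gradient estimates (Flaxman, Kalai, and McMahan 2005) by the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

The use of calibration to learn through an unknown monotone link follows Kalai and Sastry (2009) and Gollakota et al. (2023). Threshold tests appear in Okoroafor, Kleinberg, and Kim (2025). In our problem the link also depends on the price through the unknown noise distribution. Lemma EC.2 handles this by charging the approximation error to the pricing error.

### 1.3 Organization and notation

Section 2 describes the model, Section 3 the policy, and Section 4 the guarantees. Section 5 concludes. Implementation details and all proofs appear in the Supplementary Material.

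We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\operatorname{clip}_I$ for projection onto an interval $I$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Problem Setting

In period $t$, a buyer arrives with true features $x_t^0=(x_{t,\mathrm V}^0,x_{t,\mathrm R}^0,1)\in\mathbb R^{d+1}$, where $d\ge1$. The first block is verified and the second is reportable. Her valuation is

$$v_t=u_t+z_t,\qquad u_t=\theta_0^\top x_t^0 .$$

The parameter $\theta_0$ is unknown, $s_0=\|\theta_0\|_0$, and $\beta_{\mathrm R}$ denotes the reportable block of $\theta_0$. The noise $z_t$ has mean zero and an unknown cdf $F$ supported on $(-\delta_z,\delta_z)$. It is independent of the past and of the current true and reported features. We assume $u_t\in I_g:=[\delta_z,B-\delta_z]$, so that $0<v_t<B$. The seller knows $B$ and $\delta_z$, but not the horizon $T$.

The seller observes $x_t=(x_{t,\mathrm V}^0,x_{t,\mathrm R},1)$, posts $p_t\in[0,B]$, and sees $y_t=\mathbb I\{p_t\le v_t\}$. Let $S=1-F$, let $g(u)\in\arg\max_{p\in[0,B]}pS(p-u)$, and put $p_t^*=g(u_t)$. The regret is

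$$
\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^T\big\{p_t^*S(p_t^*-u_t)-p_tS(p_t-u_t)\big\}.
$$

### 2.1 Source-Aware Feature Manipulation

Our prices always use the report, so every period is an exploitation period in the terminology of ZLZ. As in their model, the buyer then submits

$$
x_{t,\mathrm R}\in\arg\min_{x}\Big\{g\big(u_t+\beta_{\mathrm R}^\top(x-x^0_{t,\mathrm R})\big)+\tfrac12(x-x^0_{t,\mathrm R})^\top A_t(x-x^0_{t,\mathrm R})\Big\}, \tag{2}
$$

where $A_t$ is positive definite. Write $r_t=\theta_0^\top x_t$ for the reported index, and let

$$\rho_A=\max\{1,\sup_t\|A_t^{-1}\|_{\rm op}\}.$$

ZLZ take $A_t\equiv A$. We allow more variation. A known map $\operatorname{seg}$ assigns each verified profile to one of $G$ segments. For each segment, $[T]$ is partitioned into intervals, and the cost matrix of that segment is constant on each interval. A segment together with one of its intervals is a *regime*, and $N\ge G$ is the total number of regimes. The intervals and matrices are deterministic and unknown, and the supremum defining $\rho_A$ runs over all regimes. The model of ZLZ has $G=N=1$.

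## 3 SPACE Policy

Let $f=F'$ and define the slope function

$$\psi(q)=f(S^{-1}(q)),\qquad 0<q<1.$$

If price $p$ sells with probability $q$, the derivative of expected revenue at $p$ is $q-p\psi(q)$. The optimal price therefore solves $q=p\psi(q)$. This equation involves neither $\theta_0$ nor $A_t$.

SPACE chooses a base price $\bar p_t$ and a sale-probability forecast $q_t$ together. An estimate of $\psi$ defines a path of pairs $(p,q)$, and a family of calibration tests selects a point on that path.

Episode $k$ is $I_k=\{2^{k-1},\dots,2^k-1\}$ and has length $\ell_k=2^{k-1}$. Set

$$
J_k=\lceil\ell_k^{1/(4m+1)}\rceil,\quad \sigma_k=J_k^{-m},\quad n_k=\lceil\sqrt{\ell_k}\rceil,\quad q_0=\frac{\delta_z^2}{8B^2},\quad\mathcal P=[-1,B+1].
$$

A *test* $\varphi$ is a sequence of functions $\varphi_t(x,p,q)\in[-\frac12,\frac12]$ that are continuous in $(p,q)\in\mathcal P\times[0,1]$.

**Algorithm 1: SPACE**

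**Input:** $B$, $\delta_z$, $m$, and countably many tests with weights $w_1(\varphi)>0$ of total mass at most one.

For each episode $k$ and each $t\in I_k$:

1. Observe $x_t$ and form $V_t(p,q)=\sum_\varphi w_t(\varphi)\varphi_t(x_t,p,q)$.
2. Construct the path $\gamma_t$ from $(-1,q_0)$ to $(B+1,1)$ described in Section 3.1.
3. If $V_t(-1,q_0)\le0$, set $(\bar p_t,q_t)=(-1,q_0)$. Otherwise, if $V_t(B+1,1)\ge0$, set $(\bar p_t,q_t)=(B+1,1)$. Otherwise, bisect along $\gamma_t$ to find a point with $|V_t(\bar p_t,q_t)|\le t^{-2}$.
4. Draw an independent uniform sign $\xi_t$, post $p_t=\operatorname{clip}_{[0,B]}(\bar p_t+\sigma_k\xi_t)$, and observe $y_t$.
5. Record $Y_t=-\xi_ty_t/\sigma_k$ and set $w_{t+1}(\varphi)=w_t(\varphi)\{1+\varphi_t(x_t,\bar p_t,q_t)(y_t-q_t)\}$.

### 3.1 Slope Estimation and the Pricing Path

Let $b_k(q)$ be the vector with entries $1$, $j^{-m}\cos(2\pi jq)$, and $j^{-m}\sin(2\pi jq)$ for $j\in[J_k^2]$. With $\lambda_k=\ell_k\sigma_k^2$, define

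$$
\widehat\psi_t(q)=b_k(q)^\top\Big(\lambda_kI+b_k(q)b_k(q)^\top+\sum_{i\in I_k,\,i<t}b_k(q_i)b_k(q_i)^\top\Big)^{-1}\sum_{i\in I_k,\,i<t}Y_ib_k(q_i), \tag{3}
$$

$$
P_t(q)=\frac{q}{\max\{\widehat\psi_t(q),\,q/(B+1)\}}\in(0,B+1].
$$

The path $\gamma_t$ runs in a straight line from $(-1,q_0)$ to $(P_t(q_0),q_0)$. It then follows $(P_t(q),q)$ for $q\in[q_0,1]$, and ends with a straight line from $(P_t(1),1)$ to $(B+1,1)$. It is continuous. Inspection of the three pieces shows that each of its points satisfies

$$
\begin{aligned}
q>q_0,\ p<B+1\quad&\Longrightarrow\quad p>0\ \text{ and }\ p\,\widehat\psi_t(q)\ge q,\\
q<1,\ p>0\quad&\Longrightarrow\quad p\,\widehat\psi_t(q)\le q.
\end{aligned}\tag{4}
$$

### 3.2 Calibration of the Sale Probability

**SPACE-P.** Let $H_{K,0},\dots,H_{K,K}$ be the piecewise linear hat functions for the partition of $\mathcal P$ into $K$ equal cells. They are nonnegative and sum to one. Let $\mathcal D_k$ consist of the functions

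$$
\operatorname{clip}_{[-1,1]}(x_i/R)\qquad\text{and}\qquad H_{K,j}(p)\operatorname{clip}_{[0,1]}\big(n_k\{q-Q(p)\}\big). \tag{5}
$$

Here $x_i$ is the $i$th coordinate of $x$, $R$ and $K$ are powers of two in $[1,n_k]$, and $0\le j\le K$. The polynomial $Q$ has degree at most two and coefficients in $n_k^{-1}\mathbb Z\cap[-k,k]$. Because of the intercept, $\mathcal D_k$ contains the constant one.

The family $\Phi_k$ consists of the tests

$$
\varphi_t=\eta\,\mathbb I\{t\in I_k,\ t\ge t_0,\ \operatorname{seg}(x_{\mathrm V})=i\}\,\nu,
$$

where $\nu\in\mathcal D_k$, $t_0\in I_k$, $i\in[G]$, and $\eta\in\{\pm2^{-1},\dots,\pm2^{-k}\}$. Each has initial weight $2^{-k-1}/|\Phi_k|$. SPACE-P is Algorithm 1 with the tests $\bigcup_k\Phi_k$.

**SPACE-M.** For positive integers $s,n,Z$, let $\mathcal Z=Z^{-1}\mathbb Z\cap[-Z,Z]$. Let $\Phi_{s,n,Z}$ consist of the tests

$$
\varphi_t(x,p,q)=\tfrac12\big\{\widetilde S\big(p-\widetilde h(\widetilde\theta^\top x)\big)-q\big\} \tag{6}
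$$

with the following components:

- $\widetilde\theta\in\mathcal Z^{d+1}$ has at most $s$ nonzero entries.
- $\widetilde h(r)=(B/n)\sum_{i=1}^n\mathbb I\{r\ge \zeta_i\}$, with every $\zeta_i\in\mathcal Z$.
- $\widetilde S$ linearly interpolates values in $\mathcal Z\cap[0,1]$ at $n+1$ equally spaced knots spanning $[-\delta_z,\delta_z]$, and is constant beyond each end.

Each has initial weight $\{2s(s+1)n(n+1)Z(Z+1)|\Phi_{s,n,Z}|\}^{-1}$. SPACE-M uses these tests together with those of SPACE-P. The series defining $V_t$ converges uniformly, so $V_t$ is continuous and Step 3 terminates.

## 4 Regret Analysis

We first state the regularity conditions. We then bound the pricing error and the forecast error in terms of each other, and combine the two bounds.

### 4.1 Regularity Conditions

**Assumption 1.** $\|x_t^0\|_\infty\le W_x$ and $\|\theta_0\|_1\le W_\theta$.

**Assumption 2.** For an integer $m\ge2$, the derivatives $F',\dots,F^{(m)}$ exist on $(-\delta_z,\delta_z)$ and are bounded by $M\ge1$, and $F^{(m)}$ is $M$-Lipschitz there. For each $\delta\in(0,\delta_z]$, we have $f(z)\ge\underline f(\delta)>0$ whenever $|z|\le\delta_z-\delta$.

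**Assumption 3.** The virtual valuation $\phi(z)=z-S(z)/f(z)$ satisfies $\phi'\ge c_\phi>0$. For some $\delta_g>0$, we have $|g(u)-u|\le\delta_z-\delta_g$ on $I_g$.

**Assumption 4.** Every reported index $r_t$ lies in the interior of $I_g$.

These conditions follow from Assumptions 1, 3, 4, and 5 of ZLZ. In particular, the margin $\delta_g$ exists because $g(u)-u=\phi^{-1}(-u)$ is continuous on the compact set $I_g$. We drop their conditions on the Gram matrices and weaken $m\ge3$ to $m\ge2$.

All constants below depend only on $m,B,\delta_z,W_x,W_\theta,M,\underline f,c_\phi$, and $\delta_g$. Of these, the policy uses only the first three. The values of $C$ and $c$ may change between occurrences.

### 4.2 Estimation Guarantees

Apart from the range of $r_t$, the analysis uses the reporting rule only through the following lemma.

**Lemma 1.** *Under Assumptions 1–4, $\|x_t\|_\infty\le C\rho_A$. Moreover, there is $L\in[1,C\rho_A]$ such that each regime has a nondecreasing $L$-Lipschitz map $h:\mathbb R\to I_g$ with $u_t=h(r_t)$ for all its buyers.*

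The map $h$ need not have a continuous inverse. Thus optimal reports are allowed to jump as the true features vary.

Let $\mathcal F_t$ contain the past and the current true and reported features, but not $(\xi_t,z_t)$. Clipping the price does not change $y_t$, since $0<v_t<B$. Hence, for $t\in I_k$,

$$
e_t:=\mathbb E[y_t\mid\mathcal F_t]-q_t=\bar S_k(\bar p_t-u_t)-q_t,\qquad \bar S_k(z):=\tfrac12\{S(z-\sigma_k)+S(z+\sigma_k)\}.
$$

Define the cumulative pricing and forecast errors

$$
\mathcal E^{\rm p}_T=\mathbb E\sum_{t\le T}(\bar p_t-p_t^*)^2,\qquad \mathcal E^{\rm q}_T=\mathbb E\sum_{t\le T}e_t^2,
$$

and put $\Lambda_T=1+\log\{(d+1)T\}$.

**Theorem 1.** *Under Assumptions 2 and 3, Algorithm 1 with any family of tests satisfies*

$$\operatorname{Regret}(T)+\mathcal E_T^{\rm p}\le C\,(T^\alpha+\mathcal E_T^{\rm q}).$$

The forecast error enters with a constant coefficient. Estimating slopes by differencing a fitted demand curve would multiply it by $\sigma_k^{-2}$. Avoiding that factor keeps the dimension and the costs out of the $T^\alpha$ term.

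From now on, a test written without arguments is evaluated at $(x_t,\bar p_t,q_t)$.

**Lemma 2.** *For every test $\varphi$ in the family and every $T'\ge1$,*

$$\mathbb E\sum_{t\le T'}(\varphi_te_t-\varphi_t^2)\le\log\{3/w_1(\varphi)\}.$$

**Theorem 2.** *Under Assumptions 1–4, there is a constant $K_0$ such that SPACE-P and SPACE-M satisfy, for every power of two $K\ge K_0$,*

$$\mathcal E^{\rm q}_T\le C\rho_A\Big\{\frac{\mathcal E_T^{\rm p}}K+(K+\rho_A)\sqrt{NT\Lambda_T}\Big\}.$$

The resolution $K$ is chosen only in the analysis, since the tests include all dyadic resolutions.

### 4.3 Regret Guarantees

Our main result follows by choosing $K$ to absorb the pricing error in Theorem 2.

**Theorem 3.** *Under Assumptions 1–4, for every $T\ge1$, SPACE-P satisfies*

$$
\operatorname{Regret}(T)\le C\Big\{T^{\frac{2m+1}{4m+1}}+\rho_A^2\sqrt{NT\Lambda_T}\Big\}. \tag{7}
$$

*It uses $\widetilde O(td+t^3)$ arithmetic operations in period $t$.*

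For $N=1$, the bound (7) has smaller powers of $T$, $s_0$, $\log d$, and $\rho_A$ than (1), and it needs no minimum horizon. More generally, the regret is $O(T^\alpha)$ whenever $\rho_A^4N\Lambda_T\le T^{1/(4m+1)}$. The next theorem exploits sparsity and makes the dependence on $\rho_A$ logarithmic.

**Theorem 4.** *Under Assumptions 1–4, SPACE-M satisfies (7). If $N=1$, it also satisfies*

$$
\operatorname{Regret}(T)\le C\big\{T^\alpha+s_0\log(d+1)+(s_0+T^{1/4})\log\rho_A\big\}.
$$

To state the minimax rate, fix $m\ge2$ and $\bar\rho\ge1$. Let $\mathfrak I(d,s)$ contain the instances with $d$ features, $s_0\le s$, $N=1$, and $\rho_A\le\bar\rho$ that satisfy Assumptions 1–4 with

$$B=\tfrac72,\quad \delta_z=W_x=M=c_\phi=1,\quad W_\theta=3,\quad \delta_g=\tfrac18,\quad \underline f\equiv\tfrac14.$$

**Theorem 5.** *For all $T,d\ge1$ and $2\le s\le d+1$,*

$$
\inf_{\rm policies}\ \sup_{\mathfrak I(d,s)}\operatorname{Regret}(T)\asymp T^\alpha+\min\big\{s\log(d+1),\sqrt{T\log(d+1)},T\big\},
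$$

*with constants depending only on $m$ and $\bar\rho$. The lower bound holds with truthful buyers and i.i.d. features whose Gram matrix has eigenvalues in $[\frac14,1]$.*

For $m\ge3$, the hard instances satisfy all the model assumptions of ZLZ. Consequently, the exponent in their main theorem cannot be lowered below $\alpha$, even with known costs.

## 5 Conclusion and Discussion

Indexing the slope of demand by the sale probability separates learning the noise distribution from correcting for manipulation. This gives the optimal horizon dependence in polynomial time, without truthful reports or knowledge of the costs.

Several questions remain. We do not know whether the $s_0\log d$ term is attainable in polynomial time, or whether (7) is optimal in $N$ and $\rho_A$. We treat $B/\delta_z$ as a constant, so we do not quantify the constant-factor gain that ZLZ obtain from narrower exploration. Finally, as in Liu et al. (2025) and ZLZ, buyers respond to the oracle rule $g$. Buyers who respond to the seller's actual rule would require a different analysis.

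# Supplementary Material

## A Implementation

In period $t\in I_k$, SPACE-P evaluates and updates only the tests in $\Phi_k$ for the current segment. Since $|\mathcal D_k|=\widetilde O(d+n_k^4)$, there are $\widetilde O(t(d+t^2))$ of them. The regression (3) has dimension $2J_k^2+1=O(t^{2/9})$.

We have $\lambda_k\ge c$, and the denominator of $P_t$ is at least $q_0/(B+1)$. Hence $\widehat\psi_t$, $P_t$, and the functions (5) have Lipschitz constants in $(p,q)$ that are polynomial in $t$. The proof of Lemma 2 shows that the total weight is below $3$. Thus $V_t$ is polynomially Lipschitz along $\gamma_t$, and Step 3 needs $O(\log(2t))$ evaluations. This gives the operation count in Theorem 3.

## B Proofs of Estimation Guarantees

We use two elementary facts. First, $S$ and $\bar S_k$ are nonincreasing and $M$-Lipschitz on $\mathbb R$. Second, for $u\in I_g$, $z=p-u\in(-\delta_z,\delta_z)$, and $z^*=g(u)-u$,

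$$
\frac{\partial}{\partial p}\{pS(p-u)\}=S(z)-pf(z)=-f(z)\{\phi(z)-\phi(z^*)\}. \tag{EC.1}
$$

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A truthful report has objective value at most $B$ in (2). Therefore $\|x_t-x_t^0\|_2\le\sqrt{2B\rho_A}$, which proves the first claim.

Fix a regime with cost matrix $A$, and put $\chi=\beta_{\mathrm R}^\top A^{-1}\beta_{\mathrm R}\le\rho_AW_\theta^2$. If $\chi=0$, take $h=\operatorname{clip}_{I_g}$. Otherwise, the least cost of moving the index from $u$ to $r$ is $(r-u)^2/(2\chi)$. Let $\mathcal R$ be the set of pairs $(r,u)\in\operatorname{int}(I_g)\times I_g$ such that $r$ minimizes $g(\cdot)+(\cdot-u)^2/(2\chi)$. Every buyer in the regime has $(r_t,u_t)\in\mathcal R$.

Adding the optimality inequalities for two pairs in $\mathcal R$ gives $(r-r')(u-u')\ge0$. The first-order condition gives $u=r+\chi g'(r)$. Moreover, $g'(u)=1-1/\phi'(g(u)-u)$ and $\phi'=2+Sf'/f^2$. By Assumptions 2 and 3, $g$ and $g'$ are therefore $C$-Lipschitz on $I_g$.

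With $L=1+C\rho_A$, it follows that $0\le u-u'\le L(r-r')$ for pairs with $r\ge r'$. The function

$$h(r)=\operatorname{clip}_{I_g}\Big(\inf_{(r',u')\in\mathcal R}\{u'+L(r-r')_+\}\Big)$$

is nondecreasing and $L$-Lipschitz, and it satisfies $h(r)=u$ on $\mathcal R$. ∎

*Proof of Lemma 2.* The total weight changes in period $t$ by $V_t(\bar p_t,q_t)(y_t-q_t)$. In the first case of Step 3, $p_t=0$ and $y_t=1$, so the change is nonpositive. In the second, $p_t=B$ and $y_t=0$, so it is again nonpositive. In the third, it is at most $t^{-2}$.

Hence $w_{T'+1}(\varphi)\le1+\sum_tt^{-2}<3$. Take logarithms, apply $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, use $|y_t-q_t|\le1$, and take expectations. ∎

### B.2 Proof of Theorem 1

For $t\in I_k$, let

$$\mu_t=\mathbb E[Y_t\mid\mathcal F_t]=\frac{S(\bar p_t-u_t-\sigma_k)-S(\bar p_t-u_t+\sigma_k)}{2\sigma_k}.$$

The following lemma is proved in Appendix D.1.

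**Lemma EC.1.** *There are deterministic vectors $\vartheta_k$ with $\|\vartheta_k\|_2\le C$, and constants $C_1,C_2>0$, such that for every $t\in I_k$,*

$$
(\bar p_t-p_t^*)^2\le C_1\Delta_t+C_2(e_t^2+\sigma_k^2),
$$

*where $\Delta_t=\{\widehat\psi_t(q_t)-\mu_t\}^2-\{\vartheta_k^\top b_k(q_t)-\mu_t\}^2$.*

We use Theorem 1 of Vovk (2001). For any sequence of vectors $b_t$ and responses $|Y_t|\le Y$, and any $\vartheta$, the predictions $\widehat Y_t$ of the forecaster (3) with penalty $\lambda$ satisfy

$$
\sum_t\big\{(Y_t-\widehat Y_t)^2-(Y_t-\vartheta^\top b_t)^2\big\}\le\lambda\|\vartheta\|_2^2+Y^2\sum_i\log\Big(1+\lambda^{-1}\sum_tb_{t,i}^2\Big).
$$

Apply this on $I_k\cap[T]$ with $\vartheta=\vartheta_k$ and $Y=J_k^m$. The conditional mean of the summand on the left is $\Delta_t$. We have $\ell_k/\lambda_k=J_k^{2m}$ and

$$\sum_{j\ge1}\log\{1+(J_k/j)^{2m}\}\le J_k\int_0^\infty\log(1+a^{-2m})\,da\le CJ_k.$$

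The constant coordinate contributes the same amount as the term $j=1$. Consequently,

$$\mathbb E\sum_{t\in I_k\cap[T]}\Delta_t\le C(\ell_k\sigma_k^2+J_k^{2m+1})\le C\ell_k^\alpha.$$

Since $\ell_k\sigma_k^2\le\ell_k^\alpha$, summing Lemma EC.1 over episodes gives $\mathcal E^{\rm p}_T\le C(T^\alpha+\mathcal E^{\rm q}_T)$.

The expected revenue loss of a price $p\in[0,B]$ is at most $C(p-p_t^*)^2$. This follows from Taylor's theorem if $|p-p_t^*|\le\delta_g/2$, and from bounded revenue otherwise. Finally, $|p_t-p_t^*|\le|\bar p_t-p_t^*|+\sigma_k$, so $\operatorname{Regret}(T)\le C(\mathcal E_T^{\rm p}+T^\alpha)$. ∎

### B.3 Proof of Theorem 2

The next lemma builds from the functions (5) an approximation to the reported index implied by a pair $(p,q)$. Its proof is in Appendix D.2.

**Lemma EC.2.** *There are constants $k_0,K_0$ with the following property. Let $k\ge k_0$, let $K\in[K_0,n_k]$ be a power of two, and let $h:\mathbb R\to I_g$ be nondecreasing and $L$-Lipschitz, with $L\ge1$. Then there is a linear combination $\Psi(p,q)$ of elements of $\mathcal D_k$, with absolute coefficients summing to at most $CK$, such that*

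$$
e\,\{r-\Psi(p,q)\}\ge\frac{e^2}{4ML}-C\Big\{\frac{(p-g(u))^2}{K}+\frac1{n_k}\Big\}
$$

*for all $r\in I_g$, $p\in\mathcal P$, and $q\in[0,1]$, where $u=h(r)$ and $e=\bar S_k(p-u)-q$.*

Since $|e_t|\le1$, the theorem is trivial if $N>T$. Assume $G\le N\le T$. Then $\log\{3/w_1(\varphi)\}\le C\Lambda_T$ for $\varphi\in\Phi_k$ whenever $\ell_k\le T$.

By Lemma 1, there is a power of two $R\le C\rho_A$ that bounds every $\|x_t\|_\infty$. An episode with $k<k_0$ or $n_k<\max\{K,R\}$ contributes at most $\ell_k\le C(K+R)\sqrt{\ell_k}$ to $\mathcal E_T^{\rm q}$.

Fix any other episode that starts by time $T$, and fix a regime. Let $\mathcal T$ be the set of periods in $I_k\cap[T]$ whose buyers belong to this regime, and let $\bar n=\mathbb E|\mathcal T|$. Apply Lemma 2 with both signs of $\eta$, taking $t_0$ and $T'$ to be the endpoints of the regime's interval within $I_k\cap[T]$. For every $\nu\in\mathcal D_k$,

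$$
\Big|\mathbb E\sum_{t\in\mathcal T}\nu(x_t,\bar p_t,q_t)e_t\Big|\le|\eta|\bar n+\frac{C\Lambda_T}{|\eta|}.
$$

If $\bar n\ge\Lambda_T$, some admissible $|\eta|$ is within a factor of two of $\sqrt{\Lambda_T/\bar n}$. If $\bar n<\Lambda_T$, use the trivial bound $\bar n$. In both cases the left side is at most $C\sqrt{\bar n\Lambda_T}$.

Take $h$ from Lemma 1 and $\Psi$ from Lemma EC.2. On the observed features, $\theta_0^\top x-\Psi(p,q)$ is a fixed linear combination of elements of $\mathcal D_k$. Its absolute coefficients sum to at most $RW_\theta+CK$. Hence

$$
\mathbb E\sum_{t\in\mathcal T}e_t^2\le CL\Big\{(K+R)\sqrt{\bar n\Lambda_T}+\frac1K\,\mathbb E\sum_{t\in\mathcal T}(\bar p_t-p_t^*)^2+\frac{\bar n}{n_k}\Big\}.
$$

Summing over regimes, we have $\sum\sqrt{\bar n}\le\sqrt{N\ell_k}$ and $\sum\bar n/n_k\le\sqrt{\ell_k}$. Summing over episodes, we have $\sum_k\sqrt{\ell_k}\le C\sqrt T$. Since $L,R\le C\rho_A$, the theorem follows. ∎

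## C Proofs of Regret Guarantees

### C.1 Proof of Theorem 3

Theorems 1 and 2 give a constant $C_3$, independent of $K$, such that

$$
\operatorname{Regret}(T)+\mathcal E_T^{\rm p}\le C_3\Big\{T^\alpha+\frac{\rho_A}{K}\mathcal E_T^{\rm p}+\rho_A(K+\rho_A)\sqrt{NT\Lambda_T}\Big\}.
$$

Let $K$ be the least power of two above $\max\{K_0,C_3\rho_A\}$. Subtracting the finite quantity $\mathcal E_T^{\rm p}$ proves (7) for both policies. Appendix A gives the operation count. ∎

### C.2 Proof of Theorem 4

Let $N=1$. We may assume $s_0\le T$, since the regret is at most $BT$. Take $s=s_0$, $n=\lceil T^{1/4}\rceil$, and $Z=\lceil C\rho_A^2s_0T\rceil$ with $C$ large.

Round $\theta_0$ and the knot values of $S$ to $\mathcal Z$ to obtain $\widetilde\theta$ and $\widetilde S$. With $h$ from Lemma 1, let $\zeta_i$ be the least point of $\mathcal Z$ at which $h\ge iB/n$, or $Z$ if there is none. Then

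$$
|(\widetilde\theta-\theta_0)^\top x_t|\le\frac{Cs_0\rho_A}Z\le1,\qquad
\sup_{\mathcal P}|\widetilde h-h|\le\frac Bn+\frac LZ,\qquad
\sup_{\mathbb R}|\widetilde S-S|\le\frac Cn+\frac1Z.
$$

Put $D_t=\bar S_k(\bar p_t-u_t)$ and $\widetilde D_t=\widetilde S(\bar p_t-\widetilde h(\widetilde\theta^\top x_t))$. These bounds imply $|\widetilde D_t-D_t|\le C(T^{-1/4}+\sigma_k)$. The corresponding test (6) satisfies

$$4(\varphi_te_t-\varphi_t^2)=e_t^2-(\widetilde D_t-D_t)^2.$$

Counting gives $\log|\Phi_{s,n,Z}|\le s\log(d+1)+(s+2n+1)\log(2Z^2+1)$. Lemma 2 now yields

$$
\mathcal E_T^{\rm q}\le C\big\{T^\alpha+s_0\log(d+1)+(s_0+T^{1/4})\log(2\rho_AT)\big\}.
$$

If $s_0\le\sqrt T$, then $(s_0+T^{1/4})\log(2T)\le CT^\alpha$. Otherwise $T<(d+1)^2$, and this term is at most $Cs_0\log(d+1)$. Theorem 1 completes the proof. ∎

### C.3 Proof of Theorem 5

The upper bound follows from Theorem 4, the inequality $\sqrt{T\log T}\le CT^\alpha$, and $\operatorname{Regret}(T)\le BT$.

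For the lower bound, we treat the two terms separately. The first construction uses finitely supported contexts, an idea of Fan et al. (2026). The second is a sparse Fano argument, in the spirit of Javanmard and Nazerzadeh (2019).

In both constructions all features are verified and $u_t\in[\frac54,\frac94]$. By (EC.1), the revenue loss is at least $(p-p_t^*)^2/8$ when $|p-u_t|\le1$. Other prices earn no more than the nearest endpoint of this range. Since $\delta_g=\frac18$, it follows that

$$
\operatorname{Regret}(T)\ge c\,\mathbb E\sum_{t\le T}(p_t-p_t^*)^2. \tag{EC.2}
$$

**The horizon term.** Let $K=\lceil T^{1/(4m+1)}\rceil+1$, $w=1/(4K)$, and $\epsilon=aw^m$ for a small constant $a>0$. For $j\in[K]$, put

$$z^{(j)}=-\tfrac58+(2j-1)w,\qquad u^{(j)}=1-2z^{(j)},\qquad p^{(j)}=1-z^{(j)}.$$

Let $u_t=\frac74+\frac12x_{t,1}$ be uniform on $\{u^{(j)}\}$, and let the other features be independent signs. Then $x_{t,1}$ is centered and has variance $(1-K^{-2})/3\ge\frac14$.

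Fix a smooth odd function $b$, supported in $[-1,1]$, with $b(x)=x$ for $|x|\le\frac12$. For $\omega\in\{\pm1\}^K$ and $|z|<1$, define

$$S_\omega(z)=\frac{1-z}2+\epsilon w\sum_j\omega_j\,b\Big(\frac{z-z^{(j)}}w\Big).$$

The noise has mean zero because $b$ is odd. The perturbation and its first $m+1$ derivatives are $O(a)$. Without it, $f=\frac12$, $\phi(z)=2z-1$, and $g(u)-u\in[-\frac34,0]$ on $I_g$. Thus, for small $a$, all these instances belong to $\mathfrak I(d,s)$.

Solving the first-order condition on the linear part of the $j$th bump gives

$$g_\omega(u^{(j)})-p^{(j)}=\frac{\omega_j\epsilon\,p^{(j)}}{1-2\omega_j\epsilon}.$$

For small $a$, this difference has sign $\omega_j$ and magnitude in $[\epsilon,2\epsilon]$, and $2\epsilon\le w/2$.

Let $\mathbb P_\omega$ be the law of the data, including the policy's randomization. Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. This flip affects period $t$ only if $z=p_t-u_t$ satisfies $|z-z^{(i)}|<w$, which happens for at most one $i$. On that interval the sale probabilities are bounded away from zero and one. The divergence in that period is therefore at most $C\epsilon^2(z-z^{(i)})^2$.

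Since $z^{(i)}$ is then the center nearest to $z$, we have $|z-z^{(i)}|\le|p_t-p^{(j)}|$ when $u_t=u^{(j)}$. The chain rule and (EC.2) give

$$\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^i})\le C\epsilon^2\{\operatorname{Regret}_\omega(T)+T\epsilon^2\}.$$

If some $\omega$ has regret at least $T\epsilon^2\ge cT^\alpha$, we are done. Otherwise the divergence, averaged over $\omega$ and $i$, is at most $CT\epsilon^4/K\le Ca^4\le\frac12$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12$.

The current features are independent of the past. Hence, for uniform $\omega$ and the index $j$ with $u_t=u^{(j)}$, the event $\omega_j(p_t-p^{(j)})\le0$ has probability at least $\frac14$ in each period. On this event $|p_t-p_t^*|\ge\epsilon$. By (EC.2), the average regret is at least $cT\epsilon^2\ge cT^\alpha$.

**The dimension term.** If $d\le2^{16}T^2$, this term is at most $CT^\alpha$ and there is nothing to prove. Otherwise set

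$$n=\min\big\{s-1,\lceil\sqrt{T/\log(d+1)}\rceil\big\}\le T,\qquad D=\lfloor d/n\rfloor\ge\sqrt d\ge256.$$

Use independent signs as features, uniform noise on $(-1,1)$, and intercept $\frac74$. In each of $n$ disjoint blocks of $D$ coordinates, choose one coordinate $U_i$ independently and uniformly, and give it coefficient $1/(2n)$. All other feature coefficients are zero. Then $p_t^*=(u_t+1)/2$, and this price sells with probability $p_t^*/2\in[\frac9{16},\frac{13}{16}]$. Let $\bar R$ be the regret averaged over $U$.

Consider the reference law under which $y_t$ is Bernoulli with mean $\operatorname{clip}_{[9/16,13/16]}(p_t/2)$. This law does not depend on $U$. Its mean differs from the true sale probability by at most $|p_t-p_t^*|$. By independence of the $U_i$, the chain rule, and (EC.2),

$$\sum_iI(U_i;\text{data})\le I(U;\text{data})\le C\,\mathbb E\sum_t(p_t-p_t^*)^2\le C\bar R.$$

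Suppose that $C\bar R\le\frac14n\log D$. Fano's inequality shows that any decoder then misidentifies at least $n/2$ blocks in expectation.

Given the past and the policy's randomization, let $\widehat\beta_t$ be the mean of $(2p_t-1)(x_{t,1},\dots,x_{t,d})$ over the fresh features. Decode $U_i$ as the largest coordinate of $\widehat\beta_t$ in block $i$. Each error contributes at least $1/(8n^2)$ to $\|\widehat\beta_t-\beta\|_2^2$, where $\beta$ is the vector of true feature coefficients. Bessel's inequality gives

$$4\,\mathbb E(p_t-p_t^*)^2=\mathbb E(2p_t-1-u_t)^2\ge\mathbb E\|\widehat\beta_t-\beta\|_2^2\ge\frac1{16n}.$$

In either case, $\bar R\ge c\min\{n\log D,T/n\}$. By the choice of $n$, this is at least $c\min\{s\log(d+1),\sqrt{T\log(d+1)},T\}$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma EC.1

The function $\psi$ may be irregular near $0$ and $1$, so we first construct a smooth comparator. Set

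$$
c_1=\frac1{2B}\min\Big\{\frac12,\frac{c_\phi\delta_g}{4B}\Big\},\quad
\delta=\min\Big\{\frac{\delta_g}2,\frac{c_1}{8M}\Big\},\quad
\kappa=\min\Big\{q_0,\ Bc_1,\ \frac{\delta\underline f(\delta/2)}4\Big\}.
$$

Let $z_\circ=-\delta_z+\delta$ and $f_\circ=f(z_\circ)$. Then $F(z_\circ)\ge2\kappa$. For $u\in I_g$, we have $0<u+z_\circ\le B$, and (EC.1) gives

$$
1-(u+z_\circ)f_\circ\ge\max\{1-Bf_\circ,\ f_\circ c_\phi\delta_g/2\}\ge2Bc_1. \tag{EC.3}
$$

Choose a smooth cutoff $\upsilon$ with values in $[0,1]$, equal to one on $[\kappa,1-\kappa]$ and supported in $[\kappa/2,1-\kappa/2]$. Put $\widetilde\psi=\upsilon\psi+(1-\upsilon)f_\circ$.

The map $S^{-1}$ sends $[\kappa/2,1-\kappa/2]$ into $\{|z|\le\delta_z-\kappa/(2M)\}$, where $f\ge c$. So $\psi$ has bounded weak derivatives through order $m$ on this interval. The same holds for the periodic extension of $\widetilde\psi$, which is constant near $0$ and $1$.

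By Parseval's identity, the Fourier partial sum of $\widetilde\psi$ of degree $J_k^2$ equals $\vartheta_k^\top b_k$ with $\|\vartheta_k\|_2\le C$. The Cauchy–Schwarz inequality bounds the tail:

$$
\sup_q|\vartheta_k^\top b_k(q)-\widetilde\psi(q)|\le CJ_k^{1-2m}\le C\sigma_k. \tag{EC.4}
$$

Drop the time indices, and write

$$p=\bar p_t,\quad z=p-u,\quad a=\widehat\psi_t(q),\quad \widetilde a=\vartheta_k^\top b_k(q),\quad \epsilon=|S(z)-q|+\sigma.$$

Since $\epsilon\le|e|+(M+1)\sigma$, it suffices to prove $(p-p^*)^2\le C_1\Delta+C_2\epsilon^2$. Fix a constant $\epsilon_0\le\min\{\kappa/(2M),\delta\}$ such that the error in (EC.4) is at most $c_1/8$ whenever $\sigma<\epsilon_0$.

**Case 1: $\epsilon<\epsilon_0$ and $q\le1-\kappa$.** Here $S(z)\in[\kappa/2,1-\kappa/2]$. Hence $f(z)\ge c$, $0<p<B$, and $[z-\sigma,z+\sigma]$ lies inside the noise support. We obtain $|\mu-f(z)|\le M\sigma$. Since $\widetilde\psi(q)=\psi(q)$ and $f(z)=\psi(S(z))$, we also obtain $|\widetilde a-\mu|\le C\epsilon$.

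Decompose the revenue derivative as

$$S(z)-pf(z)=(q-pa)+\{S(z)-q\}+p\{a-f(z)\}.$$

By (4), the first term is nonnegative, and it vanishes if $q>q_0$.

Suppose instead that $q=q_0$. Because $v\in[0,B]$ has mean $u$, the price $u/2$ sells with probability at least $u/(2B)$. Comparing revenues gives $S(z^*)\ge u^2/(4B^2)\ge2q_0>S(z)$. Thus $z>z^*$, and the revenue derivative is negative.

For either value of $q$, we conclude that $|S(z)-pf(z)|\le\epsilon+B|a-f(z)|$. Now (EC.1) and $\phi'\ge c_\phi$ imply

$$(p-p^*)^2\le C\{(a-\mu)^2+\epsilon^2\},\qquad (a-\mu)^2\le\Delta+C\epsilon^2.$$

The claim follows for every sufficiently large $C_1$, with $C_2$ chosen afterwards.

**Case 2: $\epsilon<\epsilon_0$ and $q>1-\kappa$.** Here $S(z)>1-2\kappa$, so $z<z_\circ$. By (4) and (EC.3),

$$a\ge\frac qp\ge\frac{1-\kappa}{u+z_\circ}\ge f_\circ+c_1.$$

On $(-\delta_z,z_\circ+\delta]$ we have $|f-f_\circ|\le M\delta\le c_1/8$. Since $\mu$ is the average of the density over $[z-\sigma,z+\sigma]$, it follows that $\mu\le f_\circ+c_1/8$. It also follows that $|\widetilde\psi(q)-f_\circ|\le c_1/8$, and hence $|\widetilde a-f_\circ|\le c_1/4$. Therefore

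$$\Delta=(a-\widetilde a)(a+\widetilde a-2\mu)\ge\tfrac38c_1^2.$$

As $|p-p^*|\le B+1$, the claim holds for large $C_1$.

**Case 3: $\epsilon\ge\epsilon_0$.** Fix $C_1$ to cover the first two cases. We always have $\Delta\ge-(\widetilde a-\mu)^2\ge-C$, so the claim holds for large $C_2$. ∎

### D.2 Proof of Lemma EC.2

Take $K_0$ and $k_0$ large enough that $2(B+2)/K\le\delta_g/4$ and $\sigma_k\le\delta_g/4$. Write $\bar S=\bar S_k$, and let $U_j$ be the support of $H_{K,j}$.

**Step 1: approximating each demand curve.** For $u'\in I_g$ and $0\le j\le K$, we construct a polynomial $Q_{u',j}$, admissible in (5), such that

$$
|Q_{u',j}(p)-\bar S(p-u')|\le C\Big\{\frac{(p-g(u'))^2}K+\frac1{n_k}\Big\}\qquad\text{for }p\in U_j. \tag{EC.5}
$$

Let $p_0$ be the point of $U_j$ nearest to $g(u')$. Then $|p-p_0|\le\min\{C/K,|p-g(u')|\}$ on $U_j$.

If $|p_0-g(u')|\le\delta_g/4$, all the points $p-u'\pm\sigma_k$ with $p\in U_j$ lie inside the noise support. The quadratic Taylor polynomial at $p_0$ then has error at most $M|p-p_0|^3\le C(p-g(u'))^2/K$. Otherwise, the constant $\bar S(p_0-u')$ has error at most $C/K$, and $|p-g(u')|\ge\delta_g/4$ throughout $U_j$.

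In both cases the coefficients are bounded by a constant. For large $k_0$, rounding them down to $n_k^{-1}\mathbb Z$ gives an admissible polynomial that satisfies (EC.5). The construction is Borel in $u'$.

**Step 2: charging the error to the buyer's price gap.** For $u,u'\in I_g$ and $p\in\mathcal P$, we claim that

$$
(p-g(u'))^2\le C\big\{(p-g(u))^2+|\bar S(p-u)-\bar S(p-u')|\big\}.
$$

If $|p-g(u)|\ge\delta_g/4$, this holds because the left side is bounded. Otherwise $-\bar S'\ge\underline f(\delta_g/4)$ within distance $\delta_g/4$ of $p-u$. By monotonicity and $|u-u'|\le B$, we get $|\bar S(p-u)-\bar S(p-u')|\ge c|u-u'|$. The claim follows because $g$ is Lipschitz on $I_g$.

Insert this bound into (EC.5) and enlarge $K_0$. For $p\in U_j$, we obtain

$$
|Q_{u',j}(p)-\bar S(p-u')|+\frac1{n_k}\le\varepsilon+|\bar S(p-u)-\bar S(p-u')|, \tag{EC.6}
$$

where $\varepsilon=C\{(p-g(u))^2/K+1/n_k\}$.

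**Step 3: integrating the thresholds.** Define

$$
\tau_s(p,q)=\sum_jH_{K,j}(p)\operatorname{clip}_{[0,1]}\big(n_k\{q-Q_{h(s),j}(p)\}\big),\qquad \Psi=-1+\int_{-1}^{B+1}\tau_s\,ds.
$$

Only finitely many functions of the form (5) occur in the integral. So $\Psi$ is a linear combination of elements of $\mathcal D_k$, with absolute coefficients summing to at most $1+(B+2)(K+1)$. Also, $0\le\tau_s\le1$.

Fix $(r,p,q)$, let $u=h(r)$, and put $d_s=\bar S(p-u)-\bar S(p-h(s))$. Monotonicity and the Lipschitz bounds give

$$-ML(s-r)_+\le d_s\le ML(r-s)_+.$$

Since $q-\bar S(p-h(s))=d_s-e$, inequality (EC.6) yields

$$
e\ge\varepsilon+2(d_s)_+\ \Longrightarrow\ \tau_s=0,\qquad
e\le-\varepsilon-2(-d_s)_+\ \Longrightarrow\ \tau_s=1.
$$

Both points $r\pm|e|/(4ML)$ lie in $\mathcal P$. If $e\ge2\varepsilon$, then $\tau_s=0$ for all $s\ge r-e/(4ML)$, so $\Psi\le r-e/(4ML)$. If $e\le-2\varepsilon$, then $\tau_s=1$ for all $s\le r+|e|/(4ML)$, so $\Psi\ge r+|e|/(4ML)$. In both cases $e(r-\Psi)\ge e^2/(4ML)$.

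If $|e|<2\varepsilon$, then $e^2\le2\varepsilon$ and $|e(r-\Psi)|\le2(B+2)\varepsilon$, so the stated inequality holds in this case too. ∎
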